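\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Resilient Output Consensus under Unknown Byzantine Attack Levels and Actuator Reversals by a Delayed Attacker: A Randomized Twin Layer Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider leader-following output consensus when a Byzantine attacker falsifies messages and tampers with actuators. The followers are heterogeneous integrator chains with unknown matched nonlinearities, and each measures its own state. The attacker may multiply each control input by any locally integrable matrix that is invertible almost everywhere, and may add any locally bounded signal. The control direction can therefore reverse arbitrarily fast and pass through zero. The matrix may depend on the closed-loop history, subject to an unknown and arbitrarily small positive reaction delay. We construct a randomized two-layer protocol with continuous inputs that almost surely achieves consensus at any prescribed exponential rate, with an error bound independent of the attack. The network condition is that, for some $f$ unknown to the agents, each follower has at most $f$ corrupted incoming links at a time and the intact links form a strongly $(f+1)$-robust graph. The protocol uses increasing observer gains and pulse rates. We also prove that no deterministic controller with continuous inputs withstands all sign reversals. If the leader, the disturbances and the inverse gain are bounded, the last by a known constant, our inputs are bounded in $L^1$ on unit time windows. No controller with continuous inputs can guarantee both consensus and such a bound in $L^p$ for any $p>1$.
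\end{abstract}

\begin{IEEEkeywords}
Byzantine attacks, heterogeneous multi-agent systems, randomized control, unknown control direction
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{eader-following} consensus is a basic coordination task for multi-agent systems (MASs) such as vehicle formations and power networks. Only a few followers observe the leader, so the others depend on relayed information. When the followers have different dynamics, it is natural to split the task in two: each follower estimates the leader through the network, and a local controller tracks the estimate.

Both steps are open to attack. Falsified messages are usually handled by discarding the $f$ most extreme values on each side \cite{leblanc,mitra}, a method that was extended to moving leaders in \cite{rezaee}. Gong, Liang, Cui, Liang and Huang \cite{source} treated falsified messages and falsified inputs together. They place the estimator on a virtual twin layer (TL) and a Nussbaum-type controller on the cyber-physical layer (CPL). Their main theorem asserts exponential output consensus of all followers, including the attacked ones, for second-order linear agents on a strongly $(2f+1)$-robust graph. The design uses $f$ and a bound on the leader's input. Later, finite-time observers for high-order leaders on fixed and time-varying strongly $(2f+1)$-robust graphs were given in \cite{gls}. Yuan and Ishii \cite{yuan} found the exact graph condition under which a multi-hop trimming rule tracks with bounded error. These designs are also made for a given $f$. For the broadcast of one constant value, Tseng, Vaidya and Bhandari \cite{tseng} removed the need to know $f$ by running all thresholds in parallel, using synchronous rounds and the network size.

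On the actuator side, the attack in \cite{source} replaces $u_i$ by $m_i(t)u_i+\psi_i(t)$, with $m_i$ nonzero and both signals bounded. Nussbaum arguments \cite{nussbaum}, including those for time-varying faults \cite{wang} and exponential regulation \cite{ye}, concern a gain whose sign is unknown but fixed. The recent two-layer design \cite{nemat} allows a matrix gain, provided it stays uniformly positive definite. Funnel and sliding-mode controllers \cite{berger,drakunov,oliveira} can search for an unknown direction under suitable nondegeneracy conditions. Extremum seeking \cite{scheinker} permits persistently exciting gains that cross zero, and gives semiglobal practical stability. We know of no result that gives exact tracking, under persistent additive attacks, for an arbitrary measurable gain that changes sign.

This paper strengthens the main theorem of \cite{source} on both layers. The contributions are as follows.
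\begin{enumerate}
\item On the TL, we give an observer that uses neither $f$, nor the network size, nor a bound on the leader's input. The corrupted links and the topology may change without dwell time. The intact links need only form a strongly $(f+1)$-robust graph (Theorem~\ref{th:tl}).
\item On the CPL, we give a randomized controller with continuous input. It achieves a prescribed exponential rate for every locally integrable, almost everywhere invertible matrix gain chosen with a positive reaction delay, and for every locally bounded additive attack. The error bound does not depend on the attack. We also give conditions under which the input is bounded, or bounded in $L^1$ on unit windows (Theorem~\ref{th:main}).
\item We prove matching limitations for controllers with continuous inputs, already for gains $\pm1$. Randomization is necessary, and $L^1$ cannot be replaced by $L^p$ for any $p>1$ (Theorem~\ref{th:limits}).
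\end{enumerate}
Our observer converges exponentially rather than in finite time, and we do not study the edge-addition algorithm of \cite{source}. The proofs use no result of \cite{source}.

\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $I$ is the identity matrix, and $[a]_+=\max\{a,0\}$. ``Almost everywhere'' and ``almost surely'' are written a.e.\ and a.s. The prescribed rate is $\lambda>0$, and $g(t)=e^{\lambda t}$. Solutions are understood in the sense of Carath\'eodory.

\section{Preliminaries}
\subsection{Robust Graph Theory}
The followers $\mathcal F=\{1,\dots,N\}$ are the nodes of a digraph $\mathcal G$. The pinned followers, which observe the leader directly, form a nonempty set $\mathcal V_p$. Write $\mathcal V_{np}=\mathcal F\setminus\mathcal V_p$.

\begin{definition}[\cite{mitra}]
A digraph on $\mathcal F$ is strongly $r$-robust with respect to $\mathcal V_p$ if every nonempty $\mathcal S\subseteq\mathcal V_{np}$ contains a node with at least $r$ in-neighbors outside $\mathcal S$.
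\end{definition}

\subsection{Two Analytic Lemmas}
\begin{lemma}\label{le:comp}
Let $a,b,r>0$ and $0\le s\le r$. If $V\ge0$ is locally absolutely continuous and $\dot V\le-ag^rV+bg^s$ a.e., then $V\le Cg^{s-r}$, where $C$ depends only on $a,b,r,s,\lambda$ and $V(0)$.
\end{lemma}
\pf
The function $Y=g^{r-s}V$ satisfies $\dot Y\le((r-s)\lambda-ag^r)Y+bg^r$. Gronwall's inequality bounds $Y$ up to the first time at which $ag^r\ge2(r-s)\lambda$. Afterwards $\dot Y\le g^r(b-aY/2)$, so $Y$ decreases whenever it exceeds $2b/a$.
\done

The next lemma explains the role of random timing. Although a measurable gain can be wild near particular instants, a sequence of trials that converges to a typical instant meets regular behavior infinitely often.

\begin{lemma}\label{le:leb}
Let $M$ be an integrable matrix function on a bounded open interval $J$. Let $(P_k)$ be a sequence of matrices such that, for a.e.\ $x\in J$, some matrix $P$ occurring infinitely often in the sequence satisfies $\|I-M(x)P\|<1/8$. Let $\epsilon_k\to0$ and $0<h_k\to0$. Then, for a.e.\ $x\in J$, there are infinitely many $k$ for which $\tau=x-\epsilon_k$ satisfies $[\tau,\tau+h_k]\subset J$ and
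\begin{equation}\label{eq:good}
\int_\tau^{\tau+r}\|I-M(\theta)P_k\|\dd\theta\le\frac r8\qquad\text{for all }r\in[0,h_k].
\end{equation}
\end{lemma}
\pf
For a matrix $P$ that occurs infinitely often and an integer $\nu\ge1$, let
\[
E_{P,\nu}=\Big\{x\in J:\ x+\tfrac1\nu\in J,\ \int_x^{x+r}\|I-MP\|\le\tfrac r8\ \text{ for all }r\in[0,\tfrac1\nu]\Big\}.
\]
These sets are measurable and countably many. By Lebesgue's differentiation theorem, applied to the functions $\|I-M(\cdot)P\|$, they cover almost all of $J$.

Fix $E=E_{P,\nu}$ and an integer $K$. Let $Z$ be the set of $x\in E$ such that $x-\epsilon_k\notin E$ for every $k\ge K$ with $P_k=P$. For each such $k$ we have $Z\subseteq E\setminus(E+\epsilon_k)$. The measure of the last set tends to zero, since translation is continuous in $L^1$. Hence $Z$ is null.

Taking the union over $K$, we see that a.e.\ $x\in E$ has infinitely many $k$ with $P_k=P$ and $x-\epsilon_k\in E$. All but finitely many of these satisfy $h_k\le1/\nu$, and hence \eqref{eq:good}.
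\done

\section{Problem Formulation}
\subsection{System Model and Related Assumptions}
The leader and the followers obey
\begin{align}
y_0^{(n_0)}&=u_0(t),\label{eq:leader}\\
y_i^{(n_i)}&=\varphi_i(t,x_i)+M_i(t)u_i+\psi_i(t),\qquad i\in\mathcal F.\label{eq:follower}
\end{align}
Here $y_i,u_i\in\R^q$, $1\le n_i\le n_0$, and $x_i=(y_i,\dot y_i,\dots,y_i^{(n_i-1)})$ for $i=0,\dots,N$. The signals $M_i$ and $\psi_i$ describe the node attack. Follower $i$ measures $x_i$, and a pinned follower also measures $x_0$. Initial states are arbitrary and deterministic. The output error is $e_i=y_i-y_0$.

\begin{assumption}\label{as:plant}
The input $u_0$ is measurable and $\|u_0\|\le u_{\max}$ for an unknown constant $u_{\max}$. Each $\varphi_i$ is unknown, continuous, and locally Lipschitz in $x_i$, uniformly on bounded time intervals.
\end{assumption}

The model of \cite{source} is the case $n_i=n_0=2$, $\varphi_i=\alpha_{s_i}y_i+\alpha_{v_i}\dot y_i$ and $M_i=m_iI$.

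\subsection{Byzantine Attack Model}
All attack signals are jointly measurable random processes on $[0,\infty)$. They may thus depend on the behavior of the agents. Assumptions~\ref{as:edge} and~\ref{as:node} concern their sample paths.

\subsubsection{Edge Attacks}
As in \cite{source}, every follower has a virtual twin that executes the protocol correctly, although its messages may be falsified. At each time, each link of $\mathcal G$ is intact, absent or corrupted. A corrupted link delivers arbitrary locally bounded values, or omits some or all of them. Different corrupted links may deliver different values.

\begin{assumption}\label{as:edge}
There is an integer $f\ge0$, unknown to the agents, such that at a.e.\ time each $i\in\mathcal V_{np}$ has at most $f$ corrupted incoming links, and the intact links form a graph that is strongly $(f+1)$-robust with respect to $\mathcal V_p$.
\end{assumption}

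\begin{remark}
The hypotheses of \cite{source} imply Assumption~\ref{as:edge}, because deleting at most $f$ incoming links per node from a strongly $(2f+1)$-robust graph leaves a strongly $(f+1)$-robust graph. The converse fails; see Section~\ref{sec:ex}. The condition itself is a link version of those in \cite{tseng} and in the one-hop case of \cite{yuan}.\hfill$\square$
\end{remark}

\subsubsection{Node Attacks}
Every follower may be attacked.

\begin{assumption}\label{as:node}
Each $\psi_i$ is locally bounded. Each $M_i:[0,\infty)\to\R^{q\times q}$ is locally integrable and is invertible at a.e.\ time.
\end{assumption}

Follower $i$ may draw independent random numbers $\xi_{i,1},\xi_{i,2},\dots$, uniform on $[0,1]$, at times $t_{i,1}<t_{i,2}<\cdots$ of its choice.

\begin{assumption}[Reaction delay]\label{as:delay}
There is a constant $\Delta>0$, unknown to the agents, with the following property. For all $i$ and $j$, the sequence $(\xi_{i,j},\xi_{i,j+1},\dots)$ is independent of the collection formed by $t_{i,j}$, the memory of follower $i$ just before that draw, and the restriction of $M_i$ to $[0,t_{i,j}+\Delta)$.
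\end{assumption}

\begin{remark}
Assumption~\ref{as:delay} holds for every causal attacker that chooses $M_i(t)$ from information available at time $t-\Delta$. That information may include the protocol, all states and inputs, and all random numbers drawn so far. In particular, $M_i$ may be fixed in advance. The delay does not limit how fast $M_i$ varies. No delay is imposed on $\psi_i$ or on the edge attacks.\hfill$\square$
\end{remark}

\subsection{Control Objective}
\noindent\textbf{Problem.} Given $\lambda>0$, find a distributed protocol such that, under Assumptions~\ref{as:plant}--\ref{as:delay}, a.s.\ the solution exists on $[0,\infty)$, every input $u_i$ is continuous, and $\|e_i(t)\|\le Ce^{-\lambda t}$ for all $i\in\mathcal F$, with $C$ independent of the attack.\hfill$\square$

\section{Main Results}
We first design the TL and then the CPL. The last subsection shows that randomization and large input peaks cannot be avoided.

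\subsection{Distributed Estimation on the TL without Knowledge of $f$}
The coordinates of $x_0$ are estimated separately. Let $\eta$ be one of them.

A pinned twin uses $z_i=\eta$ and reports $L_i^k=U_i^k=\eta$ for all $k\ge1$, which takes one number. A non-pinned twin keeps and reports numbers $L_i^k$ and $U_i^k$ for $k=1,\dots,N_i$, where $N_i$ is its in-degree in $\mathcal G$. They are candidate lower and upper bounds on $\eta$ that require the support of $k$ neighbors. Assumption~\ref{as:edge} with $\mathcal S=\{i\}$ gives $N_i\ge f+1$.

Let $\hat L_i^k$ be the $k$th largest of the $L^k$-values received by twin $i$, or $-\infty$ if fewer than $k$ arrive. Let $\hat U_i^k$ be the $k$th smallest of the received $U^k$-values, or $+\infty$ if fewer than $k$ arrive. Starting from zero, each non-pinned twin runs
\begin{equation}\label{eq:tl}
\begin{aligned}
\dot L_i^k&=-g+g^3\,[\hat L_i^k-L_i^k]_+,&\qquad
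\dot U_i^k&=g-g^3\,[U_i^k-\hat U_i^k]_+,\\
\hat\eta_i&=\max_{1\le k\le N_i}\min\{L_i^k,U_i^k\},&
\dot z_i&=g^2(\hat\eta_i-z_i).
\end{aligned}
\end{equation}
The right-hand side is measurable and locally bounded in $t$, and globally Lipschitz in the states on bounded time intervals. Hence \eqref{eq:tl} has a unique global solution, which is locally Lipschitz.

Below, $C$ denotes deterministic constants that depend only on $\lambda,N,q,n_0,u_{\max}$ and the initial states of the agents. Its value may change from line to line.

\begin{theorem}\label{th:tl}
Under Assumptions~\ref{as:plant} and~\ref{as:edge}, the observer \eqref{eq:tl} satisfies
\[
|z_i(t)-\eta(t)|\le Ce^{-\lambda t}\qquad\text{for all }t\ge0,\ i\in\mathcal F.
\]
If $x_0$ is bounded, then $\dot z_i$ is essentially bounded.
\end{theorem}
\pf
By \eqref{eq:leader}, $|\dot\eta|\le C(1+t)^{n_0}$, and so $|\dot\eta|\le Cg$. The claims are immediate for pinned twins, so $i$ ranges over $\mathcal V_{np}$.

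\emph{Step 1: levels $k\ge f+1$ become valid bounds.} Let $W=\max_i[L_i^k-\eta]_+$, taken over the twins that keep level $k$. Suppose that $W>0$ and that $i$ attains the maximum. No intact link delivers a value above $L_i^k$. At most $f<k$ received values therefore exceed $L_i^k$, and $\hat L_i^k\le L_i^k$. At a.e.\ such time,
\[
\dot W=\dot L_i^k-\dot\eta\le-g+C(1+t)^{n_0}.
\]
The right-hand side is eventually below $-1$. Thus $W\le C$, and $W$ vanishes after a time $C$. The same argument applies to $U^k$, so
\begin{equation}\label{eq:safe}
L_i^k\le\eta+Cg^{-2},\qquad U_i^k\ge\eta-Cg^{-2}\qquad(k\ge f+1).
\end{equation}

\emph{Step 2: levels $k\le f+1$ do not lag.} Let $V=\sum_i[\eta-L_i^k]_+$ and $R=\max_i[\eta-L_i^k]_+\ge V/N$. Fix a time at which Assumption~\ref{as:edge} holds, and take any $a\in(\eta-R,\eta)$.

The set $\mathcal S=\{i\in\mathcal V_{np}:L_i^k<a\}$ is nonempty. Some $i\in\mathcal S$ has at least $f+1\ge k$ intact links from outside $\mathcal S$. Each of them delivers a value of at least $a$, so $L_i^k<a\le\hat L_i^k$. Consequently, the intervals $(L_i^k,\hat L_i^k]$ with $L_i^k<\eta$ cover $(\eta-R,\eta)$, and
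\[
\sum_{i:\,L_i^k<\eta}[\hat L_i^k-L_i^k]_+\ge R\ge V/N.
\]
It follows that $\dot V\le-g^3V/N+Cg$ a.e. Lemma~\ref{le:comp} and the symmetric argument for $U^k$ give
\begin{equation}\label{eq:live}
L_i^k\ge\eta-Cg^{-2},\qquad U_i^k\le\eta+Cg^{-2}\qquad(k\le f+1).
\end{equation}

\emph{Step 3: combining the levels.} For every $k$ we have $\min\{L_i^k,U_i^k\}\le\eta+Cg^{-2}$. This follows from \eqref{eq:safe} if $k\ge f+1$, and from \eqref{eq:live} otherwise. At $k=f+1$, both $L_i^k$ and $U_i^k$ are at least $\eta-Cg^{-2}$. Hence $|\hat\eta_i-\eta|\le Cg^{-2}$.

The error $\varepsilon=|z_i-\eta|$ now satisfies $\dot\varepsilon\le-g^2\varepsilon+C+|\dot\eta|$ a.e. Lemma~\ref{le:comp} with $(r,s)=(2,1)$ yields $\varepsilon\le Cg^{-1}$. If $x_0$ is bounded, so is $\dot\eta$. The choice $(r,s)=(2,0)$ then yields $\varepsilon=O(g^{-2})$, and $\dot z_i=g^2(\hat\eta_i-z_i)$ is bounded.
\done

\begin{remark}
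Running all thresholds in parallel is the idea of \cite{tseng}, and propagating lower and upper bounds is familiar from interval observers \cite{gouze}. In \cite{tseng}, a node waits for as many rounds as there are nodes and then takes the highest threshold that has produced a value. A moving leader offers no such final round. In \eqref{eq:tl}, the drift $\mp g$ makes unsupported bounds expire, and the max--min formula gives the estimate without identifying $f$.\hfill$\square$
\end{remark}

\subsection{Decentralized Randomized Controller on the CPL}
Fix a follower and drop the index $i$. Let $z_l\in\R^q$ be its TL estimate of $y_0^{(l)}$. Define the coefficients $a_l$ by $(s+2\lambda)^{n-1}=\sum_{l=0}^{n-1}a_ls^l$, and put
\begin{equation}\label{eq:w}
\sigma=\sum_{l=0}^{n-1}a_l\,(y^{(l)}-z_l),\qquad
\rho(t)=(1+2\|\sigma(0)\|)e^{-\lambda t},\qquad
w=\frac\sigma\rho,\qquad
\theta(t)=\int_0^t\frac{\mathrm ds}{\rho(s)}.
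\end{equation}
The map $t\mapsto\theta$ is a diffeomorphism of $[0,\infty)$. The controller uses $\theta$ as its clock, and we keep the same symbols for signals regarded as functions of $\theta$. Since $\mathrm dw/\mathrm d\theta=\dot\sigma+\lambda\sigma$, we obtain
\begin{equation}\label{eq:red}
\frac{\mathrm dw}{\mathrm d\theta}=Mu+d,\qquad
d=\varphi+\psi+\sum_{l=0}^{n-2}a_ly^{(l+1)}-\sum_{l=0}^{n-1}a_l\dot z_l+\lambda\sigma.
\end{equation}
We have $\|w(0)\|<1/2$, and the aim is to keep $\|w\|<1$. The controller tests guesses for $M^{-1}$ with short pulses at random times. A pulse fades out as soon as it has done a small amount of harm.

For integers $c\ge1$ and real $s$, let
\[
\delta_c=\frac1{7c(c+1)},\qquad h_c=\delta_c^2,\qquad
\Lambda(s)=\big[2-|4s-2|\big]_+,\qquad
B(s)=\int_{-\infty}^s\Lambda,\qquad
\chi(s)=\min\{1,[2-s]_+\}.
\]
Thus $\sum_c\delta_c=1/7$, $\sum_c2h_c<1$, and $\Lambda$ is a tent of unit area on $[0,1]$. There are two tunings of a list $P_1,P_2,\dots$ and a parameter $\beta$.
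\begin{itemize}
\item \emph{Universal tuning:} $\beta=0$, and the list runs through all rational $q\times q$ matrices, each infinitely often.
\item \emph{Effort-limited tuning:} this applies when a constant $\bar P$ with $\|M(t)^{-1}\|<\bar P$ a.e.\ is known. Then $\beta=1/2$, and the list runs through the rational matrices of norm at most $\bar P$, each infinitely often.
\end{itemize}

\noindent\textbf{Algorithm 1.} The $\theta$-axis is divided into consecutive slots. The first starts at $0$ with counter $c=1$. A slot that starts at $b$ with counter $c$ proceeds as follows.
\begin{enumerate}
\item Store $w_b=w(b)$, draw a new random number $\xi$, and set $\tau=b+\xi h_c$.
\item With $s=(\theta-\tau)/h_c$, apply
\begin{equation}\label{eq:u}
u(\theta)=-\frac{\Lambda(s)}{h_c}\,
\chi\!\left(\frac{\|w(\theta)\|-(1-\beta B(s))\|w_b\|}{\delta_c}\right)P_c\,w_b.
\end{equation}
\item End the slot at $\tau+h_c$, or when $\|w\|$ first reaches $\|w_b\|+3\delta_c$, whichever comes first. If that level is reached, the slot is called \emph{cut short}.
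\item If $\|w\|\le1/2$ at the end of the slot, the next counter is $1$. Otherwise it is $c+1$.
\end{enumerate}
A maximal run of consecutive slots with counters $1,2,3,\dots$ is called a \emph{search}. Its $\theta$-length is less than $1$. An infinite search would end in finite time, and the main task is to exclude this.

For the bound on the input we need one more notion.

\begin{definition}\label{de:rate}
The gain $M$ has a \emph{bounded reversal rate} if there are $\gamma\in(0,1)$, a finite set $\mathcal P$ of rational matrices, and a set of switching times with the following properties. The number of switching times in $[t,t+1]$ is bounded uniformly in $t$. On each of the intervals into which they divide $[0,\infty)$, a single $P\in\mathcal P$ satisfies $\|I-M(t)P\|\le\gamma$ a.e.
\end{definition}

For example, let $M=mI$ with $0<m_1\le|m|\le m_2$ and a positive dwell time between sign changes. Then one can take $\mathcal P=\{\pm I/\lceil m_2\rceil\}$. None of these data is given to the controller.

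\begin{theorem}\label{th:main}
Consider \eqref{eq:leader}--\eqref{eq:follower} under Assumptions~\ref{as:plant}--\ref{as:delay}, with the TL \eqref{eq:tl} and Algorithm~1. The following statements hold a.s.
\begin{enumerate}
\item With either tuning, the solution exists on $[0,\infty)$, each follower uses finitely many slots on each bounded time interval, every $u_i$ is continuous, and
\begin{equation}\label{eq:main}
\|e_i^{(l)}(t)\|\le Ce^{-\lambda t}\qquad\text{for all }t\ge0,\ i\in\mathcal F,\ 0\le l<n_i.
\end{equation}
The constant $C$ is deterministic. It does not depend on $f$, on the graph, on the functions $\varphi_i$, on $\Delta$ or on the attack signals.
\end{enumerate}
Suppose in addition that $x_0$ and $\psi_i$ are bounded, and that $\varphi_i$ is bounded on bounded sets of states, uniformly in $t$.
\begin{enumerate}\setcounter{enumi}{1}
\item With the universal tuning, if $M_i$ has a bounded reversal rate, then $\sup_t\|u_i(t)\|<\infty$.
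\item With the effort-limited tuning, $\sup_t\int_t^{t+1}\|u_i(s)\|\dd s<\infty$, however fast $M_i$ varies.
\end{enumerate}
\end{theorem}

We first describe what happens in one slot.

\begin{lemma}\label{le:slot}
Consider a slot $[b,b']$ with counter $c$ on which $\|d\|\le D$ a.e., where $D>0$.
\begin{enumerate}
\item[(a)] We have $b'-b\ge\min\{h_c,\delta_c/D\}$. If $2D\delta_c<1$, the slot is not cut short.
\item[(b)] Suppose that $2D\delta_c<1$ and that, for some $\gamma\in[0,1-\beta]$,
\begin{equation}\label{eq:weighted}
\int_0^s\Lambda(r)\,\|I-M(\tau+rh_c)P_c\|\dd r\le\gamma B(s)\qquad\text{for all }s\in[0,1].
\end{equation}
Then $\|w(b')\|\le\gamma\|w_b\|+\delta_c$.
\item[(c)] Condition \eqref{eq:good}, with $P_c$ and $h_c$, implies \eqref{eq:weighted} with $\gamma=1/4$.
\end{enumerate}
\end{lemma}
\pf
(a) The input vanishes whenever $\|w\|\ge\|w_b\|+2\delta_c$. Climbing from this level to $\|w_b\|+3\delta_c$ therefore takes at least $\delta_c/D$. A slot that is not cut short lasts at least $h_c$. Every slot lasts at most $2h_c$, and $2h_c<\delta_c/D$ when $2D\delta_c<1$.

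(b) The argument of $\chi$ in \eqref{eq:u} is zero at $\theta=b$. As long as it is at most $1$, we have $\chi=1$, and \eqref{eq:red} gives
\[
w(\theta)=(1-B(s))w_b+\int_0^{[s]_+}\Lambda(r)\big(I-M(\tau+rh_c)P_c\big)w_b\dd r+\int_b^\theta d.
\]
Hence
\begin{equation}\label{eq:slot}
\|w(\theta)\|\le\big(1-(1-\gamma)B(s)\big)\|w_b\|+2Dh_c.
\end{equation}
Since $1-\gamma\ge\beta$, the argument of $\chi$ is then at most $2Dh_c/\delta_c=2D\delta_c<1$. By continuity it never reaches $1$, so \eqref{eq:slot} holds throughout the slot. By (a), the slot ends with $B(s)=1$, which proves the claim.

(c) By \eqref{eq:good}, the left-hand side of \eqref{eq:weighted} is at most $(s/8)\max_{[0,s]}\Lambda$. As $\Lambda$ is concave and nonnegative on $[0,1]$, we have $B(s)\ge(s/2)\max_{[0,s]}\Lambda$.
\done

\noindent\textbf{Proof of Theorem~\ref{th:main}.}
Fix a follower. Let $b_j$, $c_j$ and $\xi_j$ be the start, the counter and the random number of its $j$th slot.

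\emph{Step 1: confinement.} Within a slot, the closed loop is a Carath\'eodory equation that is locally Lipschitz in $x$ with an integrable Lipschitz constant. Each search starts with $\|w\|\le1/2$, and a slot with counter $c$ raises $\|w\|$ by at most $3\delta_c$. So, as long as the solution exists,
\begin{equation}\label{eq:conf}
\|w\|\le\frac12+3\sum_c\delta_c=\frac{13}{14}.
\end{equation}
By \eqref{eq:w},
\[
\Big(\frac{\mathrm d}{\mathrm dt}+2\lambda\Big)^{n-1}e=\rho w+\sum_{l=0}^{n-1}a_l\,(z_l-y_0^{(l)}).
\]
By \eqref{eq:conf} and Theorem~\ref{th:tl}, the right-hand side has norm at most $Ce^{-\lambda t}$. A first-order filter with pole $-2\lambda$ preserves a bound of this form. Applying this fact $n-1$ times proves \eqref{eq:main} on the interval of existence.

In particular, $x$ cannot escape during a slot, so all slots are well defined. Also, $d$ is essentially bounded on every bounded part of the interval of existence. The input vanishes at both ends of each slot, because $\Lambda=0$ or $\chi=0$ there. It is therefore continuous. To finish part 1), we must show that $b_j\to\infty$ a.s.

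\emph{Step 2: nominal schedules.} Put $\Delta'=\Delta/\rho(0)$. A $\theta$-interval of length $\Delta'$ lasts at most $\Delta$ in real time. For fixed $j$ and $k\ge0$, define
\[
\tau_{j,k}=b_j+\sum_{\nu=0}^{k-1}(1+\xi_{j+\nu})h_{c_j+\nu}+\xi_{j+k}h_{c_j+k}.
\]
These would be the pulse times if, from slot $j$ on, no slot were cut short and the counter were never reset. They are defined whether or not this happens. Call $k$ \emph{good for $j$} if \eqref{eq:good} holds at $\tau=\tau_{j,k}$, with matrix $P_{c_j+k}$ and length $h_{c_j+k}$. Let $A_j$ be the event $\{\sum_{c\ge c_j}2h_c<\Delta'\}$.

We claim that, a.s.\ on $A_j$, infinitely many $k$ are good for $j$. Write
\[
\tau_{j,k}=X-\epsilon_k,\qquad
\epsilon_k=h_{c_j+k}+\sum_{\nu>k}(1+\xi_{j+\nu})h_{c_j+\nu},\qquad
X=b_j+\xi_jh_{c_j}+\epsilon_0.
\]
No $\epsilon_k$ involves $\xi_j$, and $\epsilon_k\to0$. Condition on $b_j$, on $c_j$, on the restriction of $M$ to $J=(b_j,b_j+\Delta')$, and on $\xi_{j+1},\xi_{j+2},\dots$. By Assumption~\ref{as:delay}, $\xi_j$ is still uniform. On $A_j$, the variable $X$ is thus uniform on a subinterval of $J$, while $M|_J$ and $(\epsilon_k)$ are fixed.

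For a.e.\ $\theta\in J$, the inverse $M(\theta)^{-1}$ exists and can be approximated arbitrarily well by matrices of the list, for either tuning. Lemma~\ref{le:leb} therefore applies, and $X$ avoids its exceptional null set with conditional probability one. This proves the claim. Discarding countably many null events, we may assume that it holds for all $j$ at once.

\emph{Step 3: slots do not accumulate.} Suppose that $b_j\to b_\infty<\infty$. By Step 1, $\|d\|\le D$ a.e.\ on $[0,b_\infty)$ for some finite $D$, which may depend on the sample path. By Lemma~\ref{le:slot}(a), the lengths of the slots with counter $1$ are bounded away from zero, so there are only finitely many of them. The counter therefore eventually increases at every slot.

Choose $j$ after the last reset, so large that $A_j$ occurs and $2D\delta_{c_j}<1$. From slot $j$ on, no slot is cut short, so the actual pulse times are the $\tau_{j,k}$. By Step 2, some $k$ is good for $j$. By Lemma~\ref{le:slot}(b),(c) and \eqref{eq:conf}, slot $j+k$ ends with
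\[
\|w\|\le\frac14+\frac1{14}<\frac12.
\]
The counter is then reset, a contradiction. This proves part 1), and shows that every search is finite.

\emph{Step 4: bounded input.} Under the additional hypotheses, $x$ is bounded by \eqref{eq:main}, and the $\dot z_l$ are essentially bounded by Theorem~\ref{th:tl}. Hence $\|d\|\le D$ a.e.\ on $[0,\infty)$ for some finite $D>0$.

Let $\beta=0$, and take $\gamma$ and $\mathcal P$ from Definition~\ref{de:rate}. A search lasts at most $\rho(0)$ in real time. It thus contains at most $S$ switching times, for some $S$ that does not depend on the search. Choose $c^*\ge2$ with $2D\delta_{c^*}<1$. Split the integers $c\ge c^*$ into consecutive finite blocks, in each of which every $P\in\mathcal P$ occurs as some $P_c$.

Suppose that a search passes through a whole block with no switching time in the interior of the corresponding time interval. Then one slot of the block satisfies \eqref{eq:weighted}. That slot starts with $\|w_b\|>1/2$, since its counter is at least $2$. By Lemma~\ref{le:slot}(b), it changes $\|w\|$ by at most $\delta_c-(1-\gamma)/2$. If the search contains $G$ such slots, then
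\[
0\le\frac12+3\sum_c\delta_c-G\,\frac{1-\gamma}2,
\]
so $G<2/(1-\gamma)$. A search therefore completes at most $S+2/(1-\gamma)$ blocks, and the counter is bounded. Since $\|u\|\le2\|P_c\|/h_c$, part 2) follows.

\emph{Step 5: bounded effort.} Let $\beta=1/2$, and let $D$ be as in Step 4. In a slot $[b,b']$, let $\theta^*$ be the supremum of the times with $u\ne0$, or $\theta^*=b$ if there are none. Let $B^*$ be the value of $B(s)$ at $\theta^*$. By \eqref{eq:u} and continuity,
\[
\|w(\theta^*)\|\le(1-B^*/2)\|w_b\|+2\delta_c.
\]
After $\theta^*$ only $d$ acts, so $\|w(b')\|\le\|w(\theta^*)\|+D(b'-b)$. Therefore
\[
\int_b^{b'}\|u\|\dd\theta\le\bar PB^*\|w_b\|
\le2\bar P\big(\|w(b)\|-\|w(b')\|+D(b'-b)+2\delta_c\big).
\]
Over one search, these bounds add up to at most $2\bar P(1+D)$. By Lemma~\ref{le:slot}(a), each search lasts at least $\min\{h_1,\delta_1/D\}$. Hence there is a finite $K$ such that the integral of $\|u\|$ over any $\theta$-interval of length $\ell$ is at most $K(1+\ell)$.

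The real-time interval $[t,t+1]$ has $\theta$-length at most $e^\lambda/\rho(t)$, and $\mathrm dt=\rho\dd\theta$. Thus, in real time,
\[
\int_t^{t+1}\|u(s)\|\dd s\le\rho(t)K\Big(1+\frac{e^\lambda}{\rho(t)}\Big)\le K\big(\rho(0)+e^\lambda\big).
\]
This proves part 3).
\done

\begin{remark}
Theorem~\ref{th:main} covers every plant, network and input attack admitted by the main theorem of \cite{source}. It adds unknown nonlinear dynamics of any order, unknown $f$ and $u_{\max}$, moving edge attacks, additive attacks of arbitrary growth, and matrix gains with no fixed direction. It also makes the rate a design choice and the error bound independent of the attack.

Several ingredients of Algorithm~1 are classical. Searching a dense list of gains goes back to M{\aa}rtensson \cite{martensson}. Switching on error thresholds appears in \cite{miller,oliveira}, and scaling the error by a prescribed envelope is the basis of funnel control \cite{berger}. The new step is the random timing, which through Lemma~\ref{le:leb} replaces all continuity, dwell-time and excitation conditions on the gain.\hfill$\square$
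\end{remark}

\begin{remark}
The results assume exact measurements and delay-free intact links. A non-pinned twin sends $2N_i$ numbers per leader coordinate. The TL gains and the number of pulses per unit time grow exponentially, so the input, although continuous, oscillates ever faster.\hfill$\square$
\end{remark}

\subsection{Necessity of Randomization and of Input Peaks}
The limitations already appear for one pinned scalar follower of the type studied in \cite{source}, with the leader at rest at the origin. Fix $\alpha_s,\alpha_v\in\R$, a constant $\kappa>0$ and an initial state, and consider
\begin{equation}\label{eq:scalar}
\ddot y=\alpha_sy+\alpha_v\dot y+m(t)u+\kappa,\qquad m(t)\in\{-1,1\}.
\end{equation}

\begin{definition}
A \emph{continuous-input controller} assigns to each measurable $m:[0,\infty)\to\{-1,1\}$ a random input $u^m$, on a common probability space, that is a.s.\ continuous on $[0,\infty)$. It must be causal: if $m=m'$ on $[0,t)$, then a.s.\ $u^m=u^{m'}$ on $[0,t]$. It is \emph{deterministic} if no $u^m$ is random.
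\end{definition}

This class contains every causal feedback law that produces a unique continuous input on $[0,\infty)$ for all such $m$, including Algorithm~1. A controller in the class may even know the plant, the constant $\kappa$ and the whole past of $m$.

\begin{theorem}\label{th:limits}
Fix a continuous-input controller for \eqref{eq:scalar}. In each statement below, the attack $m$ is nonrandom and has finitely many sign changes on each bounded interval.
\begin{enumerate}
\item If the controller is deterministic, there is an attack $m$ under which $y(t)\not\to0$.
\item In general, there is an attack $m$ under which, a.s.\ on the event $\{y(t)\to0\}$,
\[
\int_l^{l+1}|u(t)|^p\dd t\to\infty\quad\text{as the integer }l\to\infty,\qquad\text{for every }p>1.
\]
\end{enumerate}
\end{theorem}
\pf
Take a smooth function $\zeta\ge0$ with support in $(0,1)$ and integral $1$. Put $I_l=\int_l^{l+1}\zeta(t-l)m(t)u(t)\dd t$. Integration by parts in \eqref{eq:scalar} gives
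\[
I_l+\kappa=\int_l^{l+1}(\zeta''+\alpha_v\zeta'-\alpha_s\zeta)(t-l)\,y(t)\dd t.
\]
Hence
\begin{equation}\label{eq:test}
y(t)\to0\quad\Longrightarrow\quad I_l\to-\kappa.
\end{equation}

1) Choose the initial sign of $m$ so that $m\,u(0)\ge0$. Keep the current sign until $mu$ first reaches $-\kappa/2$, then reverse it, and repeat. Because the controller is causal and deterministic, this defines nonrandom reversal times $t_1<t_2<\cdots$.

Suppose that they accumulate at a finite time $T$, and extend $m$ by $1$ on $[T,\infty)$. By causality, $u^m(t_k)$ alternates between $\kappa/2$ and $-\kappa/2$. This contradicts the continuity of $u^m$ at $T$. So the construction defines $m$ on all of $[0,\infty)$, with $mu\ge-\kappa/2$ throughout. Then $I_l\ge-\kappa/2$ for all $l$, and \eqref{eq:test} shows that $y\not\to0$.

2) Put $m=1$ on $[0,1)$. Suppose that $m$ has been chosen on $[0,l)$, where $l\ge1$. On $[l,l+1]$, let
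\[
v(t)=\zeta(t-l)\max\{-l,\min\{u(t),l\}\},\qquad\text{so that}\quad |v|\le H:=l\max\zeta.
\]
Choose a number $\epsilon$ of the form $2^{-k}$ with $\epsilon(1+2H)\le2^{-l}$.

Starting at $l$, lay down consecutive cells, the first of length $\epsilon$. Set $m=1$ on the first half of each cell and $m=-1$ on the second half. Call a cell \emph{active} if the expected oscillation of $v$ on it exceeds $\epsilon$. By causality, this is determined by the values of $m$ up to the end of that cell. Halve the cell length after an active cell, and keep it otherwise. Stop on reaching $l+1$. All cells are dyadic intervals, so none crosses $l+1$.

Suppose that infinitely many cells are active, and extend $m$ by $1$ beyond all the cells. For this $m$, the process $v$ is bounded by $H$ and is a.s.\ uniformly continuous on $[l,l+1]$. The cell lengths tend to zero. By dominated convergence, so do the expected oscillations, which is a contradiction. Hence only finitely many cells are active, and finitely many cells fill $[l,l+1]$.

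Let $J_l=\int_l^{l+1}mv\dd t$. The active cells have total length at most $2\epsilon$, so they contribute at most $2\epsilon H$ to $|J_l|$. On any other cell, of length $r$ say, $|\int mv|$ is at most $r/2$ times the oscillation of $v$. Therefore
\[
\mathbb E|J_l|\le2\epsilon H+\epsilon/2\le2^{-l}.
\]
Repeating the construction for every $l$ defines $m$ on $[0,\infty)$, and $J_l\to0$ a.s.

Finally, $[\,|u|-l\,]_+\le l^{1-p}|u|^p$ for $p>1$, so
\[
|I_l-J_l|\le(\max\zeta)\,l^{1-p}\int_l^{l+1}|u|^p\dd t.
\]
By \eqref{eq:test}, the left-hand side tends to $\kappa$ a.s.\ on $\{y\to0\}$. As $l^{1-p}\to0$, the integral must tend to infinity.
\done

\begin{remark}
The gains in Theorem~\ref{th:limits} are nonzero and bounded, which is all that \cite{source} explicitly asks of $m_i$. By part 1), the deterministic chattering-free result of \cite{source} needs a further hypothesis, such as the fixed sign implicit in its Nussbaum argument.

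An attacker with zero delay can apply the rule in part 1) along each sample path. Then either the input fails to be continuous on $[0,\infty)$, or tracking fails. So the positive delay in Assumption~\ref{as:delay} cannot be dropped.

Theorem~\ref{th:main}, part 3), applies to \eqref{eq:scalar} with $\bar P=2$. Together with Theorem~\ref{th:limits}, part 2), it settles the possible exponents $p\in[1,\infty]$ for this plant. A continuous-input controller that a.s.\ tracks under every sign attack, with input bounded in $L^p$ on unit windows, exists if and only if $p=1$.\hfill$\square$
\end{remark}

\section{Illustrative Example}\label{sec:ex}
We check the hypotheses by hand on the six-follower system of \cite{source}; no simulation is reported. Followers $1,2,3$ are pinned. Followers $4$, $5$ and $6$ have the in-neighbor sets $\{2,3,5\}$, $\{1,2,3\}$ and $\{1,2,4\}$, where $(4,6)$ is the link added in \cite{source}.

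This graph is strongly $3$-robust. Assumption~\ref{as:edge} thus holds with $f=1$ whenever at most one link into each of $4,5,6$ is corrupted, however fast the choice changes. Without the link $(4,6)$, follower $6$ has two in-neighbors and strong $3$-robustness fails. Assumption~\ref{as:edge} still holds for those attacks above that spare the links into $6$.

The bound \eqref{eq:main} holds with one and the same constant $C$ for each of the following node attacks. For the statements about inputs, let the leader's state be bounded.
\begin{enumerate}
\item Let $m_i=(0.6-0.1\cos t)\operatorname{sign}(\sin100t)$ and $\psi_i=2\sin(0.5t)$. This is the attack simulated in \cite{source}, with infinitely many reversals added. Definition~\ref{de:rate} holds with $\mathcal P=\{\pm1\}$ and $\gamma=1/2$, so the universal tuning gives bounded inputs.
\item Let $m_i=\operatorname{sign}(\sin(1/\sin t))$ and $\psi_i=1$. The reversals accumulate at every multiple of $\pi$. The effort-limited tuning with $\bar P=2$ gives inputs that are bounded in $L^1$ on unit windows.
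\item Let $m_i=e^{-t^2}\sin(1/\sin t)$ and $\psi_i=e^{t^2}$. The gain has accumulating zero crossings and decays, while the additive attack grows. The universal tuning still gives continuous inputs.
\end{enumerate}

\section{Conclusion}
We have given a two-layer protocol that a.s.\ achieves output consensus at a prescribed exponential rate, with an error bound independent of the attack. The TL needs no knowledge of the attack level $f$, provided the intact links are strongly $(f+1)$-robust. The CPL tolerates locally bounded additive attacks and every locally integrable, a.e.\ invertible gain that is chosen with a positive reaction delay. Among controllers with continuous inputs, randomization is necessary, and under arbitrary sign reversals the $L^1$ bound on the input cannot be strengthened to any $L^p$ with $p>1$. Measurement noise, limited actuator bandwidth, and exact finite-time estimation with unknown $f$ and $N$ are left open.

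\begin{thebibliography}{99}
\bibitem{source} X. Gong, Y. Liang, Y. Cui, S. Liang, and T. Huang, ``Resilient output consensus control of heterogeneous multi-agent systems against Byzantine attacks: A twin layer approach,'' arXiv:2303.15299, 2023.
\bibitem{leblanc} H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 31, pp. 766--781, 2013.
\bibitem{mitra} A. Mitra and S. Sundaram, ``Byzantine-resilient distributed observers for LTI systems,'' \emph{Automatica}, vol. 108, 108487, 2019.
\bibitem{rezaee} H. Rezaee, T. Parisini, and M. M. Polycarpou, ``Resiliency in dynamic leader--follower multiagent systems,'' \emph{Automatica}, vol. 125, 109384, 2021.
\bibitem{gls} X. Gong, X. Li, and Z. Shu, ``Distributed Byzantine-resilient observer for high-order integrator multiagent systems on directed graphs: An edge-based approach,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 3294--3300, 2024.
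\bibitem{yuan} L. Yuan and H. Ishii, ``Dynamic leader-follower consensus with adversaries: A multi-hop relay approach,'' arXiv:2511.19327, 2025.
\bibitem{tseng} L. Tseng, N. H. Vaidya, and V. Bhandari, ``Broadcast using certified propagation algorithm in presence of Byzantine faults,'' arXiv:1209.4620.
\bibitem{nussbaum} R. D. Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Syst. Control Lett.}, vol. 3, pp. 243--246, 1983.
\bibitem{wang} C. Wang, C. Wen, and L. Guo, ``Adaptive consensus control for nonlinear multiagent systems with unknown control directions and time-varying actuator faults,'' \emph{IEEE Trans. Autom. Control}, vol. 66, pp. 4222--4229, 2021.
\bibitem{ye} H. Ye, K. Zhao, H. Wu, and Y. Song, ``Adaptive control with global exponential stability for parameter-varying nonlinear systems under unknown control gains,'' arXiv:2210.12715, 2022.
\bibitem{nemat} M. Nematollahi, K. Khorasani, and N. Meskin, ``Resilient output containment under undisclosed leader dynamics and actuator attacks,'' arXiv:2606.27257, 2026.
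\bibitem{berger} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' arXiv:2007.10123, 2020.
\bibitem{drakunov} S. V. Drakunov, ``Sliding mode control of the systems with uncertain direction of control vector,'' in \emph{Proc. 32nd IEEE Conf. Decision and Control}, 1993.
\bibitem{oliveira} T. R. Oliveira, A. J. Peixoto, and L. Hsu, ``Sliding mode control of uncertain multivariable nonlinear systems with unknown control direction via switching and monitoring function,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 1028--1034, 2010.
\bibitem{scheinker} A. Scheinker and M. Krsti\'c, ``Minimum-seeking for CLFs: Universal semiglobally stabilizing feedback under unknown control directions,'' \emph{IEEE Trans. Autom. Control}, vol. 58, pp. 1107--1122, 2013.
\bibitem{gouze} J.-L. Gouz\'e, A. Rapaport, and M. Z. Hadj-Sadok, ``Interval observers for uncertain biological systems,'' \emph{Ecol. Model.}, vol. 133, pp. 45--56, 2000.
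\bibitem{martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, pp. 87--91, 1985.
\bibitem{miller} D. E. Miller and E. J. Davison, ``An adaptive controller which provides an arbitrarily good transient and steady-state response,'' \emph{IEEE Trans. Autom. Control}, vol. 36, pp. 68--81, 1991.
\end{thebibliography}
\end{document}
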